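# A Sharp Curvature Threshold for Norm-Constrained Certified Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2024) extend certified unlearning to nonconvex models. They confine the $d$ parameters to a ball of radius $C$, assume an $M$-Lipschitz Hessian, and bound the error of a damped Newton step through the smallest Hessian eigenvalue $\lambda_{\min}$. They leave open how far this bound can be tightened. We show that the answer changes abruptly at $\lambda_{\min}=MC/2$. Above this value, one Newton step has error $O((n_u/n)^2)$ for $n_u$ deletions out of $n$ samples, without convexity. Below it, the best error bound of any estimator with a finite query budget is exactly $C$, even for one deletion, and the zero vector attains it. With full access to the data, doing better is NP-hard. We also determine the best certification budget. For $\lambda_{\min}\le MC/\sqrt8$, a process that perturbs the model by $\xi$ needs $\varepsilon=(1+o(1))\,d\ln(C/\xi)$, and a process that never reads the data achieves this. Up to an $O(n_u/n)$ term, every network with three distinct exchangeable units lies in this range.

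## 1. Introduction

Certified unlearning asks that a model, after a deletion request, be statistically close to one trained without the deleted data. For strongly convex objectives, a standard solution takes one Newton step and adds noise proportional to its error (Guo et al., 2020; Sekhari et al., 2021). The error is quadratic in the deleted fraction, so little noise is needed.

Zhang et al. (2024) carry this approach over to deep neural networks (DNNs) by damping the Hessian and constraining the parameter norm. Their bound needs curvature only at the trained model, but it does not shrink with the deleted fraction, and they call for tighter bounds. Later improvements assume curvature throughout a region (Guo & Cao, 2026). Known obstructions concern a fixed summary of the data (Cheng et al., 2026) or the statistical cost of convex unlearning (Regehr et al., 2026). These results leave open what curvature at one point, a Lipschitz Hessian and a norm bound can certify.

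In this paper, we answer that question. First, we prove that the optimal approximation error jumps from $O((n_u/n)^2)$ to $C$ at $\lambda_{\min}=MC/2$. The lower bound allows adaptive queries for derivatives of any order, anywhere in the ball. Next, we show that below the threshold the certification budget must be linear in $d$, and we find its leading constant when $\lambda_{\min}\le MC/\sqrt8$. In addition, we allow the process to return any model with low risk, and we obtain a trade-off between $\varepsilon$ and the number of queries that is tight to leading order. Finally, we show that permutation symmetry keeps DNNs on the hard side, and we find sharp stability thresholds for three other training rules. The work is theoretical, and all proofs are in Appendix A.

## 2. Certified Unlearning

***Preliminary.*** Let $\mathcal H=\{w\in\mathbb R^d:\|w\|\le C\}$. Norms are Euclidean or operator norms. A dataset $\mathcal D$ of size $n$ is split into an unlearned set $\mathcal D_u$ of size $n_u$ and a retained set $\mathcal D_r$. We identify each sample with its loss function, and write $F,F_u,F_r$ for the average losses over the three sets.

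**Assumption 2.1.** Each loss is twice continuously differentiable. On $\mathcal H$, its gradient has norm at most $B$, its Hessian has norm at most $L$, and its Hessian is $M$-Lipschitz.

The conditions on $L$ and $M$ are those of Zhang et al. (2024). The bound $B$ limits the influence of one sample, and it only strengthens our lower bounds.

**Definition 2.2.** An instance consists of $\mathcal D$, $\mathcal D_u$, and global minimizers $w^*$ of $F$ and $\tilde w^*$ of $F_r$ over $\mathcal H$. It is *$\mu$-admissible* if Assumption 2.1 holds, $\nabla F(w^*)=\nabla F_r(\tilde w^*)=0$, and the smallest eigenvalue $\lambda_{\min}$ of $\nabla^2F_r(w^*)$ is at least $\mu$.

The proofs of Zhang et al. also use these vanishing gradients. Section 4 drops them. Since $(n-n_u)\nabla F_r(w^*)=-n_u\nabla F_u(w^*)$, every admissible instance satisfies

$$\|\nabla F_r(w^*)\|\le\gamma:=\frac{Bn_u}{n-n_u}.\tag{1}$$

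***Unlearning Processes.*** A *$Q$-query process* $\mathcal U$ is a randomized algorithm that receives a model, the deleted samples in full, and the constants of the problem. It makes at most $Q$ adaptive queries. A query at $w\in\mathcal H$ returns the value and all existing derivatives at $w$ of every retained loss. This covers Newton steps, inverse Hessian approximations, trust-region methods and noisy fine-tuning.

Let $Y$ be the output on the model $w^*$ with request $\mathcal D_u$. Let $Y'$ be the output on $\tilde w^*$ with an empty request and the same retained set.

**Definition 2.3** (Sekhari et al., 2021; Zhang et al., 2024). The process is *$(\varepsilon,\delta)$-certified* if, for every $\mu$-admissible instance and every measurable $\mathcal T$,

$$\Pr(Y\in\mathcal T)\le e^\varepsilon\Pr(Y'\in\mathcal T)+\delta,\qquad \Pr(Y'\in\mathcal T)\le e^\varepsilon\Pr(Y\in\mathcal T)+\delta .$$

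We use three measures of quality, each required on every $\mu$-admissible instance.

- The process has *error bound* $\Delta$ if $\|Y-\tilde w^*\|\le\Delta$ with probability at least $2/3$.
- It has *distortion* $\xi$ if $\mathbb E\|Y'-\tilde w^*\|^2\le\xi^2$. Adding $\mathcal N(0,\sigma^2I)$ gives $\xi=\sigma\sqrt d$.
- It is *$\alpha$-accurate* if, with probability at least $3/4$, $Y\in\mathcal H$ and $F_r(Y)\le F_r(\tilde w^*)+\alpha$. This is also required on admissible instances with an empty request.

## 3. Methodology

***Existing Studies.*** For a Newton step with damping $\lambda$, Theorem 3.4 of Zhang et al. (2024) gives the error bound

$$\frac{2C(MC+\lambda)}{\lambda+\lambda_{\min}}.\tag{2}$$

When $\lambda_{\min}<MC$, this exceeds the diameter of $\mathcal H$. The main loss in its proof is the estimate $\|w^*-\tilde w^*\|\le2C$. We therefore begin by finding which distances are possible.

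***Approximation Error.*** For $\mu>0$, put $s=6\gamma/\mu$.

**Lemma 3.1.** *Let $f$ have an $M$-Lipschitz Hessian on $\mathcal H$. Suppose $x,y\in\mathcal H$ satisfy $\|\nabla f(x)\|\le\gamma$, $\nabla^2f(x)\succeq\mu I$, $\nabla f(y)=0$ and $f(y)\le f(x)$. Then $r=\|x-y\|$ satisfies $r(4\mu-Mr)\le12\gamma$. In particular, if $\mu>0$, then*

$$r\le s\qquad\text{or}\qquad r\ge 4\mu/M-s.$$

The retrained model thus either stays close or jumps by about $4\mu/M$ or more. Such a jump does not fit in the ball when $\mu>MC/2$. Our first theorem shows that as soon as the jump fits, it can also be hidden.

**Theorem 3.2.**

*(1) Let $\mu>MC/2$ and $s<4\mu/M-2C$. On every $\mu$-admissible instance, the undamped step $\tilde w=w^*-\nabla^2F_r(w^*)^{-1}\nabla F_r(w^*)$ satisfies*

$$\|\tilde w-\tilde w^*\|\le\frac{18MB^2}{\mu^3}\Big(\frac{n_u}{n-n_u}\Big)^2.$$

*(2) Let $0<\mu<MC/2$, $L\ge2\mu$, $B\ge2\mu C$, $d\ge3$, $n\ge2$ and $n_u=1$. For every finite $Q$, the smallest error bound of a $Q$-query process is exactly $C$.*

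*(3) Under the conditions of (2), fix $\Delta<C$. There is $c>0$, independent of $n$ and $d$, such that error bound $\Delta$ requires*

$$Q\ge\tfrac13(cn)^{(d-2)/3}.$$

*This holds even if the process is promised that $F_r(w)\ge F_r(\tilde w^*)+c/n$ for all $w\in\mathcal H$ with $\|w-\tilde w^*\|>C/4$.*

Part (1) includes nonconvex objectives, since the curvature condition forces convexity on $\mathcal H$ only at $\mu=2MC$. Part (3) shows that the lower bound does not depend on infinitesimal ties. Its margin has the largest order that one deletion can create. The lower bounds also hold for $\mu\le0$ and any $L,B>0$, because that class contains the instances with small positive $\mu$.

The hard instances are built from a radial double well centered at $w^*$. Its second valley meets the boundary of $\mathcal H$ in a sphere of dimension $d-2$, on which we hide a small dip. Remarkably, passing from one dimension to a radial function does not increase $M$ at all (Lemma A.1). This is why the two sides meet at the same constant.

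The obstruction remains when the estimator can read the whole dataset.

**Proposition 3.3.** *Fix rational constants as in Theorem 3.2(2), and fix $\Delta<C$. Suppose a randomized polynomial-time algorithm, given $w^*$ and explicit formulas for all losses, has error bound $\Delta$ in every dimension. Then $\mathsf{NP}\subseteq\mathsf{BPP}$.*

***Certification Budget.*** Above the threshold, Theorem 3.2(1) and the Gaussian mechanism (Dwork & Roth, 2014) certify any $\varepsilon\in(0,1)$ with distortion $O\big(\sqrt{d\ln(1.25/\delta)}\,(n_u/n)^2/\varepsilon\big)$. Below it, one might hope to obtain a certificate without estimating $\tilde w^*$. We now determine what this costs. Define

$$q(b)=\begin{cases}0,&b\le\sqrt2C,\\ b^2/(2C^2)-1,&\sqrt2C\le b\le2C,\end{cases}\qquad R(b)=C\sqrt{1-q(b)^2}.$$

All points of $\mathcal H$ at distance at least $b$ from a given point of $\mathcal H$ fit in a ball of radius $R(b)$. Put $R_0=R(4\mu/M)$ and $R_s=R(4\mu/M-s)$. In terms of $\theta=\mu/(MC)$,

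$$R_0=C\quad\text{for }\theta\le\tfrac1{\sqrt8},\qquad R_0=4C\theta\sqrt{1-4\theta^2}\quad\text{for }\tfrac1{\sqrt8}\le\theta<\tfrac12.$$

> **Algorithm 1: Data-Free Certified Unlearning**
>
> **Input:** a model $w$. The constants are the same for every request, including the empty one.
>
> 1. Set $\kappa=1-\xi^2/C^2$, $q=q(4\mu/M-s)$, $\sigma^2=\kappa\xi^2/d$ and $\tau^2=\sigma^2+\kappa^2R_s^2/d$.
> 2. With probability $1-\delta/2$, output a sample from $\mathcal N(\kappa w,\sigma^2I)$.
> 3. Otherwise, output a sample from $\mathcal N(-\kappa qw,\tau^2I)$.

**Theorem 3.4.** *Assume the conditions of Theorem 3.2(2), and let $0<\xi<C$ and $0\le\delta\le1/2$.*

*(1) For every finite $Q$, an $(\varepsilon,\delta)$-certified $Q$-query process with distortion $\xi$ has*

$$\varepsilon\ge(d-2)\ln\frac{R_0\sqrt{1-\delta}}{\xi}-\ln d-1.$$

*(2) If $\delta>0$ and $s\le\xi d^{-1/4}$, then Algorithm 1 has distortion $\sqrt{\xi^2+3\delta C^2}$ and is $(\varepsilon,\delta)$-certified with*

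$$\varepsilon=\frac d2\ln\Big(1+\frac{R_s^2}{\xi^2}-\frac{R_s^2}{C^2}\Big)+2\sqrt{d\ln\frac4\delta}+\ln\frac2\delta.$$

Let $d\to\infty$ with $\delta=1/d$, $n/d^{1/4}\to\infty$ and the other constants fixed. For $\theta\le1/\sqrt8$, the two bounds agree, and the optimal budget is

$$\varepsilon=(1+o(1))\,d\ln(C/\xi).$$

In this range, no Newton step or fine-tuning improves the leading constant of a process that ignores the data. For $1/\sqrt8<\theta<1/2$, the bounds on $\varepsilon/d$ differ by at most $\xi^2/(2R_0^2)+o(1)$. They determine $R_0$ exactly as $\xi\to0$, but we do not close the gap at fixed $\xi$.

***Computational Efficiency.*** A process could also move far from the retrained model and look for another model with low risk. The next theorem gives the cost of doing so.

**Theorem 3.5.** *Let $\mu\ge0$, $\alpha>0$ and $\rho_0=\max\{\mu/M,(\alpha/M)^{1/3}\}\le C/5$.*

*(1) Let $L\ge2M\rho_0$, $B\ge M\rho_0^2$, $d\ge3$, $n\ge2$ and $n_u=1$. Every $(\varepsilon,\delta)$-certified, $\alpha$-accurate $Q$-query process satisfies*

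$$(Q+1)(1+e^\varepsilon)\ge\Big(\frac34-\delta\Big)\Big(\frac C{3\rho_0}\Big)^{d-2}.$$

*(2) Let $4C\gamma\le\alpha$ and $T=\lceil L\rho_0^2/\alpha\rceil$. For every $\varepsilon\ge0$, some $(\varepsilon,0)$-certified, $\alpha$-accurate process has*

$$Q\le(T+1)\big\lceil7e^{-\varepsilon}(5C/\rho_0)^d\big\rceil.$$

For $\delta\le1/2$ and large $d$, the optimal trade-off is therefore

$$\varepsilon+\ln(Q+1)=d\ln(C/\rho_0)\pm O(d),$$

with an absolute implied constant. In contrast, returning $w^*$ is $\alpha$-accurate with no queries once $2C\gamma\le\alpha$. The exponential cost arises because certification prevents the process from relying on the optimum it was given.

## 4. Practical Consideration

***Neural Networks.*** Call $m$ disjoint parameter blocks *exchangeable* if permuting them leaves every loss unchanged. The hidden units of a fully connected layer are an example, where each block holds a unit's incoming weights, bias and outgoing weights.

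**Proposition 4.1.** *Let Assumption 2.1 hold, and let $w^*\in\mathcal H$ satisfy $\nabla F(w^*)=0$. If $m\ge2$ exchangeable blocks are pairwise distinct at $w^*$, then*

$$\lambda_{\min}\le\frac{MC}{2\sqrt{m-1}}+\frac{2Ln_u}n.$$

Up to the last term, two distinct units give $\theta\le1/2$, three give $\theta\le1/\sqrt8$, and eight give $\theta<1/5$. Our hard losses are constructed functions, so this does not show that a particular network is hard to unlearn. It shows that a useful certificate must use more about the network than $L,M,B,C$ and a lower bound on $\lambda_{\min}$.

For a numerical example, Zhang et al. (2024) use ResNet-18 with $C=20$, $\sigma=10^{-3}$ and $\lambda_{\min}=0$. Taking the standard size $d\approx1.1\times10^7$ gives $\xi\approx3.3$. At $\delta=0.1$, Theorem 3.4(1) then requires $\varepsilon\ge1.9\times10^7$ of any certificate based only on these assumptions. The budgets quoted in that paper are at most $5\times10^3$.

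***Nonconvergence and Other Training Rules.*** The jump from stability to the full diameter also occurs outside Definition 2.2.

**Proposition 4.2.** *Let Assumption 2.1 hold, let $w^*,\tilde w^*\in\mathcal H$, and put $r=\|w^*-\tilde w^*\|$.*

*(1) (Gradient descent.) Suppose $\nabla F(w^*)=0$ and $\lambda_{\min}\ge\mu>MC/2$. Put $\zeta=\mu-MC/2$ and assume $2\gamma\le\zeta C$. If $\tilde w^*$ is a limit point of projected gradient descent on $F_r$ from the origin, with a constant step in $(0,\zeta/L^2]$, then $r\le2\gamma/\zeta$.*

*(2) (Active constraint.) Suppose $w^*,\tilde w^*$ minimize $F,F_r$ over $\mathcal H$, and let $\nu\ge0$ be the Lagrange multiplier in $\nabla F(w^*)=-\nu w^*$. If $\lambda_{\min}+\nu\ge\mu>2MC/3$, then $r\le4\gamma/(\mu-2MC/3)$.*

*(3) (Nonconvergence.) Suppose $\|\nabla F(w^*)\|,\|\nabla F_r(\tilde w^*)\|\le G$. If $\lambda_{\min}\ge\mu>MC$, then $r\le2(G+\gamma)/(\mu-MC)$.*

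*All three constants are sharp. Let $\mu>0$ be below the respective threshold, with $L\ge3\mu$, $B\ge2\mu C$ and $n\ge2$. Then the same training rule admits an instance with $n_u=1$, $\lambda_{\min}=\mu$, $\nu=G=0$ and $r=2C$.*

These are thresholds for stability. Our query lower bounds concern global minimizers, which is the training rule under which (2) is stated.

***Reducing the Approximation Error Bound.*** Zhang et al. suggest more damping, a smaller ball and stronger regularization. Damping cannot help below the threshold. Our hard instances have $\nabla F_r(w^*)=0$, so their update stays at $w^*$ for every $\lambda$ and errs by almost $2C$. The other two remedies beat the trivial bound $C$ only once they bring $\lambda_{\min}$ up to $MC/2$. By Proposition 4.1, weight decay cannot pass this value by more than $2Ln_u/n$ unless all exchangeable units of a layer coincide.

## 5. Related Works

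### 5.1. Exact Unlearning

Exact methods design the training procedure so that retraining is cheap (Bourtoule et al., 2021; Ullah et al., 2021). Our lower bounds concern post-processing of a risk minimizer, so they do not restrict such methods.

### 5.2. Certified Unlearning

Quadratic Newton error is known under strong convexity (Koh et al., 2019; Guo et al., 2020; Sekhari et al., 2021). Rubinstein & Hopkins (2025) refine the analysis for convex problems. Without convexity, Schioppa et al. (2023) show that a nearby stationary point persists under small perturbations. Theorem 3.2 decides when the retrained model must be nearby as well. Guo & Cao (2026) improve (2) with trust regions, assuming a curvature floor for the regularized objective over the explored region. Noisy fine-tuning (Koloskova et al., 2025) is a query process in our sense. Rewinding to a checkpoint (Mu & Klabjan, 2024) uses information outside our model.

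Two recent results are closest to ours. Cheng et al. (2026) give ReLU regression instances that share the trained model, the deleted data and the local Hessian, but have different retrained models. Their bound applies to a fixed set of observations. Ours allows adaptive queries, holds under Assumption 2.1, and locates the exact curvature at which the obstruction ends.

Regehr et al. (2026) obtain a nearly tight statistical penalty of $(n_u/n)^2e^{-2\varepsilon/(d+2)}$ for strongly convex losses. Algorithm 1 borrows their idea of mixing a narrow distribution with a rare wide one. Theorem 3.4 differs in that its radius does not shrink with $n$, depends on curvature, and is determined with its constant.

Dolgova & Stich (2026) argue, through a thought experiment, that certificates which ignore how the model was trained undermine its use as a warm start. Theorem 3.5 proves a quantitative statement of this kind. We also use the hidden-bump method (Nemirovski & Yudin, 1983), packing arguments from privacy (Hardt & Talwar, 2010), the Gaussian test channel of rate–distortion theory (Cover & Thomas, 2006), and randomized response (Warner, 1965).

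## 6. Conclusion

The error bound of Zhang et al. (2024) improves to the strongly convex rate when $\lambda_{\min}>MC/2$, and only to the trivial value $C$ when $\lambda_{\min}<MC/2$. Neural networks fall on the second side, where low-distortion certificates under these assumptions need a budget linear in the number of parameters. Further progress requires a different training rule or further assumptions about the architecture and data.

## References

Banach, S. Über homogene Polynome in $(L^2)$. *Studia Mathematica*, 1938.

Beck, A. *First-Order Methods in Optimization*. SIAM, 2017.

Bourtoule, L., et al. Machine unlearning. *IEEE S&P*, 2021.

Cheng, X., Shomorony, I., and Zhao, H. Retain-forget limits and tradeoffs in machine unlearning with partial information. arXiv:2612.40003, 2026.

Cover, T. and Thomas, J. *Elements of Information Theory*. Wiley, 2006.

Dolgova, P. and Stich, S. Sequential subspace noise injection prevents accuracy collapse in certified unlearning. arXiv:2601.05134, 2026.

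Dwork, C. and Roth, A. *The Algorithmic Foundations of Differential Privacy*. 2014.

Guo, C., Goldstein, T., Hannun, A., and van der Maaten, L. Certified data removal from machine learning models. *ICML*, 2020.

Guo, J. and Cao, Y. A robust certified machine unlearning method under distribution shift. arXiv:2601.06967, 2026.

Hardt, M. and Talwar, K. On the geometry of differential privacy. *STOC*, 2010.

Koh, P. W., Ang, K.-S., Teo, H., and Liang, P. On the accuracy of influence functions for measuring group effects. *NeurIPS*, 2019.

Koloskova, A., Allouah, Y., Jha, A., Guerraoui, R., and Koyejo, S. Certified unlearning for neural networks. *ICML*, 2025.

Laurent, B. and Massart, P. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 2000.

Mu, S. and Klabjan, D. Rewind-to-delete: Certified machine unlearning for nonconvex functions. arXiv:2409.09778, 2024.

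Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Nesterov, Y. and Polyak, B. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, 2006.

Regehr, M., Kamath, G., and Lowy, A. Near-optimal machine unlearning utility for smooth strongly convex losses. arXiv:2606.01527, 2026.

Rubinstein, I. and Hopkins, S. On the accuracy of Newton step and influence function data attributions. arXiv:2512.12572, 2025.

Schaefer, T. The complexity of satisfiability problems. *STOC*, 1978.

Schioppa, A., et al. Theoretical and practical perspectives on what influence functions do. arXiv:2305.16971, 2023.

Sekhari, A., Acharya, J., Kamath, G., and Suresh, A. T. Remember what you want to forget: Algorithms for machine unlearning. *NeurIPS*, 2021.

Ullah, E., Mai, T., Rao, A., Rossi, R., and Arora, R. Machine unlearning via algorithmic stability. *COLT*, 2021.

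Warner, S. Randomized response: A survey technique for eliminating evasive answer bias. *JASA*, 1965.

Zhang, B., Dong, Y., Wang, T., and Li, J. Towards certified unlearning for deep neural networks. *ICML*, 2024. arXiv:2408.00920.

## Appendix A. Proofs

### A.1. Proof of Lemma 3.1

Assume $r>0$ and let $\phi(t)=f(x+t(y-x)/r)$. Then $\phi'(r)=0$, and $|\phi'''|\le M$ almost everywhere. Taylor's formula for $\phi$ and for $\phi'$ gives

$$\phi(r)-\phi(0)-\frac r4\phi'(r)=\frac{3r}4\phi'(0)+\frac{r^2}4\phi''(0)+\int_0^r\frac t2\Big(t-\frac r2\Big)\phi'''(r-t)\,dt.$$

The absolute value of the kernel integrates to $r^3/96+5r^3/96=r^3/16$. The left side is nonpositive, so

$$0\ge-\frac{3\gamma r}4+\frac{\mu r^2}4-\frac{Mr^3}{16}.$$

This is $r(4\mu-Mr)\le12\gamma$. Now let $\mu>0$. If $r\le2\mu/M$, then $2\mu r\le12\gamma$, so $r\le s$. Otherwise, $4\mu/M-r\le12\gamma/(Mr)\le s$. ∎

### A.2. Auxiliary Constructions

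**Lemma A.1.** *Let $\psi\in C^2[0,\infty)$ with $\psi'(0)=0$. Suppose $\psi''$ has finitely many linear pieces, with slopes at most $M_0$ in absolute value. Then $\Psi(w)=\psi(\|w-z\|)$ is $C^2$. Its Hessian equals $\psi''(0)I$ at $z$, has norm at most $\sup|\psi''|$, and is $M_0$-Lipschitz.*

*Proof.* With $r=\|w-z\|>0$ and $x=(w-z)/r$, the Hessian is

$$\psi''(r)xx^\top+\frac{\psi'(r)}r(I-xx^\top).$$

This gives every claim except the last. For a unit vector $u$, put $c=\langle u,x\rangle$. Away from $z$ and finitely many spheres,

$$D^3\Psi(w)[u,u,u]=\psi'''(r)c^3+3c(1-c^2)\,\frac{r\psi''(r)-\psi'(r)}{r^2}.$$

The fraction equals $r^{-2}\int_0^rt\psi'''(t)\,dt$, so its absolute value is at most $M_0/2$. Hence

$$|D^3\Psi(w)[u,u,u]|\le M_0\,\frac{3|c|-|c|^3}2\le M_0.$$

The norm of a symmetric trilinear form on a Euclidean space is attained on the diagonal (Banach, 1938), so $\|D^3\Psi(w)\|\le M_0$. A segment meets the exceptional set in finitely many points. Integrating along it proves the last claim. ∎

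Splitting segments also shows that a sum of such functions with disjoint supports obeys the largest of their bounds.

**The well.** Let $k=\sqrt2-1$ and $h=(2-\sqrt2)/12$. Define

$$\chi(t)=\begin{cases}-h+kt^2/2-t^3/6,&0\le t\le1/\sqrt2,\\-(1-t)^3/6,&1/\sqrt2\le t\le1,\\0,&t\ge1.\end{cases}$$

The values and first two derivatives agree at both junctions. Moreover, $0<\chi'\le k^2/2$ on $(0,1)$, $|\chi''|\le k$ and $|\chi'''|\le1$.

For a radius $\rho$, put $W_v(w)=\rho^3\chi(\|w-v\|/\rho)$. This function vanishes outside the ball of radius $\rho$ about $v$. It has its unique minimum $-h\rho^3$ at $v$, with Hessian $k\rho I$ there. Its gradient and Hessian have norms at most $k^2\rho^2/2$ and $k\rho$, and its Hessian is $1$-Lipschitz.

**The double well.** For $a\in[\sqrt2C,2C]$, define

$$\psi_a(t)=\begin{cases}\mu t^2/2-2\mu t^3/(3a),&0\le t\le a/2,\\ \psi_a(a-t),&a/2\le t\le a,\\ \mu(t-a)^2/2,&t\ge a.\end{cases}$$

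Since $\psi_a'(a/2)=0$, this function is $C^2$. It is nonnegative and vanishes only at $0$ and $a$.

Let $z=(C,0,\dots,0)$ and $\Psi(w)=\psi_a(\|w-z\|)$. On $\mathcal H$, its gradient and Hessian have norms at most $\mu C$ and $\mu$. Its Hessian is $(4\mu/a)$-Lipschitz and equals $\mu I$ at $z$.

**Lemma A.2.** *Let $d\ge3$, and let $v$ be uniform on a $(d-2)$-dimensional sphere of radius $R$. Suppose $f_v=f_0$ outside the closed ball of radius $\rho$ about $v$. Run a $Q$-query process with fixed inputs and the same random seed, once with all retained losses equal to $f_0$ and once with all equal to $f_v$. For every $t>0$, the outputs satisfy*

$$\Pr(Y_0\ne Y_v)\le Q(\rho/R)^{d-2},\qquad\Pr(\|Y_v-v\|\le t)\le(t/R)^{d-2}+Q(\rho/R)^{d-2}.$$

*Proof.* We first show that $\Pr(\|v-x\|\le t)\le(t/R)^{d-2}$ for any fixed $x$. We may assume $t<R$ and project $x$ onto the affine hull of the sphere. The event then lies in a cap of angular radius $\arcsin(t/R)$. That cap has measure $I(t/R)/(2I(1))$, where

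$$I(b)=\int_0^b\frac{y^{d-3}}{\sqrt{1-y^2}}\,dy.$$

Substituting $y=by'$ gives $I(b)\le b^{d-2}I(1)$, as needed.

The queries and output of the first run are independent of $v$. The two runs coincide unless one of those queries is within $\rho$ of $v$. Union bounds give both claims. ∎

### A.3. Proof of Theorem 3.2

**Part (1).** Apply Lemma 3.1 to $F_r$, using (1). The second alternative would exceed $2C$, so $\|w^*-\tilde w^*\|\le s$. With $H=\nabla^2F_r(w^*)$,

$$\tilde w-\tilde w^*=H^{-1}\big[\nabla F_r(\tilde w^*)-\nabla F_r(w^*)-H(\tilde w^*-w^*)\big].$$

Its norm is at most $Ms^2/(2\mu)=18M\gamma^2/\mu^3$.

**The hard instances.** Choose $a\in[\sqrt2C,2C)$ with $a>4\mu/M$, and put $\eta=M-4\mu/a>0$. Let $\rho_1=\min\{C/4,\mu/M\}$ and $0<\rho\le\rho_1n^{-1/3}$. The set

$$S=\{v:\|v\|=C,\ \|v-z\|=a\}$$

is a $(d-2)$-dimensional sphere of radius $R(a)$. For $v\in S$, define

$$f_0=\Psi+\tfrac\eta2W_z,\qquad f_v=f_0+\eta W_v.$$

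Instance $0$ has $n-1$ retained copies of $f_0$, and instance $v$ has $n-1$ retained copies of $f_v$. In both, the deleted loss is $\frac\mu2\|w-z\|^2$.

The wells $W_z$ and $W_v$ have disjoint supports. Hence the Hessians of the retained losses are Lipschitz with constant $4\mu/a+\eta=M$. Their norms are at most $\mu+M\rho\le2\mu$, and the gradients are at most $\mu C+M\rho^2\le2\mu C$. The deleted loss obeys the same bounds. Both retained losses have Hessian at least $\mu I$ at $z$.

The unique minimizer of $f_0$ is $z$, and that of $f_v$ is $v$. Both are stationary. In each case, points farther than $\rho$ from the minimizer are worse by at least $\eta h\rho^3/2$.

In instance $0$, clearly $w^*=z$. In instance $v$,

$$nF=(n-1)f_0+\Big[(n-1)\eta W_v+\frac\mu2\|w-z\|^2\Big].$$

On the support of $W_v$ we have $\|w-z\|\ge a-\rho\ge C$, while $(n-1)\eta h\rho^3\le M\rho_1^3\le\mu C^2/16$. The bracket is therefore nonnegative everywhere, and it vanishes at $z$. So $w^*=z$ is again the unique minimizer, and it is stationary. All these instances are $\mu$-admissible and give the process the same inputs.

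**Parts (2) and (3).** The output $0$ has error bound $C$. Suppose a process has error bound $\Delta<C$. Choose $a$ as above with $a>2\Delta$, and draw $v$ uniformly from $S$.

With probability at least $1/3$, both $\|Y_0-z\|\le\Delta$ and $\|Y_v-v\|\le\Delta$. On this event, $Y_0\ne Y_v$. Lemma A.2 gives

$$Q\,(\rho/R(a))^{d-2}\ge1/3.$$

Letting $\rho\to0$ gives a contradiction, which proves (2). Taking $\rho=\rho_1n^{-1/3}$ proves (3), with $c=\min\{R(a)^3/\rho_1^3,\ \eta h\rho_1^3/2\}$. ∎

### A.4. Proof of Proposition 3.3

We reduce from positive 1-in-3-SAT, which is NP-complete (Schaefer, 1978). Its input is a set of triples from $\{1,\dots,N\}$. The question is whether some $x\in\{0,1\}^N$ sums to $1$ on every triple. Define

$$P(x)=\sum_ix_i^2(1-x_i)^2+\sum_{\text{triples }(i,j,l)}(x_i+x_j+x_l-1)^2.$$

A solution has $P(x)=0$. Conversely, suppose $P(x)<1/100$. Then every coordinate is within $1/5$ of $\{0,1\}$, so $\|x\|\le2N$. After rounding, each triple sums to within $1/10+3/5<1$ of $1$, so the rounded vector is a solution.

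We may assume that $\Delta$ is rational. Fix rationals $a,\beta$ with

$$\max\{4\mu/M,\,2\Delta,\,\sqrt2C\}<a<2C,\qquad0<\beta<\min\{(2C-a)/3,\ a-2\Delta\}.$$

Let $d=N+1$, and write $w=(w_1,y)$ and $r=\|w-z\|$. Call $w$ *remote* if $w_1\le C$, $\|y\|\le\beta$ and $|r-a|\le\beta$. A remote point is within $3\beta$ of $(C-a,0,\dots,0)$. It therefore lies in the interior of $\mathcal H$, and it has $r>2\Delta$.

Let the deleted loss be $\mu r^2/2$. Let each of the $n-1$ retained losses be

$$f=\Psi+\eta p,\qquad p(w)=r^4\Big(P(2Ny/\beta)-\frac1{200}\Big).$$

The polynomial $p$ has degree $8$, and its first three derivatives on $\mathcal H$ are bounded by a polynomial in $N$. Since $\Psi$ satisfies Assumption 2.1 with slack, so does $f$ for some $\eta=1/\mathrm{poly}(N,n)$.

Let $c_0>0$ be the infimum of $\psi_a(t)/t^2$ over $0<t\le2C$ with $|t-a|\ge\beta$. We also require $\eta C^2\le\min\{c_0,\mu/n\}$. On $\mathcal H$ we have $p\ge-C^2r^2/50$. Hence $F>0$ away from $z$, and $w^*=z$. Moreover, $\nabla f(z)=0$ and $\nabla^2f(z)=\mu I$.

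If there is no solution, then $f>0$ away from $z$, so $\tilde w^*=z$.

If $x$ is a solution, the remote point with $y=\beta x/(2N)$ and $r=a$ has $f<0$. Any point of $\mathcal H$ with $f<0$ has $P(2Ny/\beta)<1/200$ and $|r-a|<\beta$, so it is remote. Thus $\tilde w^*$ is interior, hence stationary, and $\|\tilde w^*-z\|>2\Delta$.

Both cases are admissible. Testing whether the estimate lies within $\Delta$ of $z$ distinguishes them with probability at least $2/3$. ∎

### A.5. Proof of Theorem 3.4

**Part (1).** Use instance $v$ from A.3, and let $t^2=\xi^2/((1-\delta)(1-2/d))$. Markov's inequality gives

$$\Pr(\|Y'-v\|\le t)\ge1-(1-\delta)(1-2/d)\ge\delta+1/d.$$

Apply the certificate to this event and average over $v\in S$. Lemma A.2 yields

$$\frac1d\le e^\varepsilon\Big[\big(t/R(a)\big)^{d-2}+Q\big(\rho/R(a)\big)^{d-2}\Big].$$

Let $\rho\to0$, and then let $a$ decrease to $\max\{\sqrt2C,4\mu/M\}$. This gives $\varepsilon\ge(d-2)\ln(R_0/t)-\ln d$. The claim follows from $\frac{d-2}2\ln(1-2/d)\ge-1$.

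**Part (2).** The narrow component has mean squared displacement at most $(1-\kappa)^2C^2+d\sigma^2=\xi^2$. For the wide component, the bound is $4C^2+d\tau^2\le5C^2$. This proves the distortion bound.

Let $(x,y)$ be $(w^*,\tilde w^*)$ in either order. Write $P_x$ for the output law on input $x$, and $N_x$ for its narrow component. Put

$$\Lambda=\ln(4/\delta),\qquad\varepsilon_0=d\ln(\tau/\sigma)+2\sqrt{d\Lambda}.$$

We claim that one of the two components $N$ of $P_y$ satisfies $\ln(dN_x/dN)\le\varepsilon_0$ with $N_x$-probability at least $1-\delta/2$. Both components have weight at least $\delta/2$, so the claim gives

$$P_x(\mathcal T)\le N_x(\mathcal T)+\frac\delta2\le e^{\varepsilon_0}N(\mathcal T)+\delta\le\frac2\delta e^{\varepsilon_0}P_y(\mathcal T)+\delta.$$

Since $\tau^2/\sigma^2=1+R_s^2/\xi^2-R_s^2/C^2$, this is the stated certificate. By Lemma 3.1, it remains to prove the claim in two cases.

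*Case 1: $\|x-y\|\le s$.* Take $N=N_y$. The log ratio has law $\mathcal N(u^2/2,u^2)$, where $u=\kappa\|x-y\|/\sigma\le s\sqrt d/\xi\le d^{1/4}$. With probability at least $1-\delta/4$, it is at most $\sqrt d/2+d^{1/4}\sqrt{2\Lambda}\le2\sqrt{d\Lambda}$.

*Case 2: $\|x-y\|\ge4\mu/M-s$.* If $q>0$, the distance condition gives $\langle x,y\rangle\le-qC^2$. Hence

$$\|x+qy\|^2\le C^2(1+q^2-2q^2)=R_s^2.$$

This also holds when $q=0$.

Take $N$ to be the wide component of $P_y$. Put $g=\kappa(x+qy)$ and $\omega=1-\sigma^2/\tau^2$, so that $\|g\|^2\le d\omega\tau^2$. At the point $\kappa x+\sigma Z$, with $Z$ standard Gaussian, the log ratio is

$$d\ln\frac\tau\sigma-\frac{\|Z\|^2}2+\frac{\|g+\sigma Z\|^2}{2\tau^2}\le d\ln\frac\tau\sigma+\frac\omega2\big(d-\|Z\|^2\big)+\frac{\sigma\langle g,Z\rangle}{\tau^2}.$$

We have $\Pr(d-\|Z\|^2>2\sqrt{d\Lambda})\le e^{-\Lambda}$ (Laurent & Massart, 2000, Lemma 1). The last term is a centered Gaussian with variance at most $d\omega(1-\omega)\le d/4$. It exceeds $\sqrt{d\Lambda/2}$ with probability at most $e^{-\Lambda}$. A union bound proves the claim. ∎

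### A.6. Proof of Theorem 3.5

**Part (1).** Use wells of radius $\rho=3\rho_0$, and let $\eta=1/(10n)$. Draw a uniformly random orthogonal pair $u,v$ of vectors of norm $C$. Their wells are disjoint, since $2\rho\le6C/5<\sqrt2C$.

Let each retained loss be $M(1-\eta)W_u+MW_v$, and let the deleted loss be $MW_u$. The bounds on $L$ and $B$ give Assumption 2.1. We have $\tilde w^*=v$, and $w^*=u$ because $(n-1)(1-\eta)+1>n-1$.

At both centers, the retained Hessian is at least $3k(1-\eta)M\rho_0I\succeq\mu I$. So this instance is admissible, and so is the empty request on $\mathcal D_r$. The deeper well has depth $27hM\rho_0^3>\alpha$. Accuracy therefore puts $Y'$ in one of the two wells with probability at least $3/4$.

Put $p=(Q+1)(\rho/C)^{d-2}$. Given either center, the other is uniform on a $(d-2)$-dimensional sphere of radius $C$. The inputs that produce $Y'$ depend only on $v$, so Lemma A.2 gives $\Pr(\|Y'-u\|\le\rho)\le p$. The inputs that produce $Y$ depend only on $u$, so $\Pr(\|Y-v\|\le\rho)\le p$. Averaging the certificate gives

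$$3/4-p\le\Pr(\|Y'-v\|\le\rho)\le e^\varepsilon p+\delta,$$

which is the claim.

**Part (2).** Fix a $(\rho_0/2)$-net of $\mathcal H$ with at most $(5C/\rho_0)^d$ points of $\mathcal H$. For each net point $x$, we define $\Phi(x)\in\mathcal H$ from $x$ and $\mathcal D_r$ alone, such that

$$\|x-w^*\|\le\rho_0/2\quad\Longrightarrow\quad F_r(\Phi(x))\le F_r(w^*)+\alpha/2.\tag{3}$$

If $\rho_0=\mu/M$, run $T$ projected gradient steps of size $1/L$ from $x$ on $K=\{w\in\mathcal H:\|w-x\|\le\rho_0/2\}$. Under the hypothesis of (3), $K$ contains $w^*$ and lies within $\mu/M$ of it. Hence $F_r$ is convex on $K$. The last iterate has suboptimality at most $L(\rho_0/2)^2/(2T)$ on $K$ (Beck, 2017, Theorem 10.21), which gives (3).

Otherwise, take one cubic-regularized step (Nesterov & Polyak, 2006). That is, minimize over $\mathcal H$ the second-order Taylor polynomial of $F_r$ at $x$ plus $M\|w-x\|^3/6$. This function lies between $F_r$ and $F_r+M\|w-x\|^3/3$, which again gives (3). In either case, computing $\Phi(x)$ and its risk takes at most $T+1$ queries.

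Let $J=\max\{1,\lfloor(e^\varepsilon-1)/3\rfloor\}$, so that $J\ge e^\varepsilon/7$. Split the net into $J$ blocks as evenly as possible. With probability $3/4$, choose the block containing the net point nearest to the input model. Otherwise, choose a uniformly random block. Output the best $\Phi(x)$ in the chosen block, or $0$ if it is empty. This uses the stated number of queries.

If $J=1$, the choice does not depend on the input model. Otherwise, changing the model changes each block's probability by a factor of at most $3J+1\le e^\varepsilon$. The remaining computation depends only on the block and on $\mathcal D_r$, so the process is $(\varepsilon,0)$-certified.

Finally, $F(w^*)\le F(\tilde w^*)$ implies

$$F_r(w^*)-F_r(\tilde w^*)\le\frac{n_u}{n-n_u}\big(F_u(\tilde w^*)-F_u(w^*)\big)\le2C\gamma\le\alpha/2.$$

Together with (3), this proves $\alpha$-accuracy. ∎

### A.7. Proof of Proposition 4.1

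Let $b_1,\dots,b_m$ be the blocks of $w^*$. We have

$$\sum_{i<j}\|b_i-b_j\|^2\le m\sum_i\|b_i\|^2\le mC^2.$$

Some pair therefore has $0<\|b_i-b_j\|^2\le2C^2/(m-1)$. Swapping this pair gives a stationary point of $F$ in $\mathcal H$ with the same value, at distance $0<r\le2C/\sqrt{m-1}$.

Apply Lemma 3.1 to $F$ with $\gamma=0$. It bounds the smallest eigenvalue of $\nabla^2F(w^*)$ by $Mr/4$. Since $F_r-F=\frac{n_u}n(F_r-F_u)$, the Hessians of $F_r$ and $F$ differ by at most $2Ln_u/n$. ∎

### A.8. Proof of Proposition 4.2

**Part (1).** Let $\eta$ be the step size, and suppose an iterate $w$ has $t=\|w-w^*\|\le C$. Put $u=\nabla F_r(w)-\nabla F_r(w^*)$. Then $\|u\|\le Lt$ and

$$\langle u,w-w^*\rangle\ge(\mu-Mt/2)t^2\ge\zeta t^2.$$

Hence $\|w-w^*-\eta u\|^2\le(1-\eta\zeta)t^2$. By (1) and the nonexpansiveness of projection, the next distance is at most $(1-\eta\zeta/2)t+\eta\gamma\le C$. The origin has $t\le C$, so this recursion holds throughout. Its fixed point is $2\gamma/\zeta$.

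**Part (2).** We have $\|\nabla F_r-\nabla F\|\le2\gamma$. Either $\nu=0$ or $\|w^*\|=C$, and in both cases $-\nu\langle w^*,\tilde w^*-w^*\rangle\ge\nu r^2/2$. Taylor's formula gives

$$0\ge F_r(\tilde w^*)-F_r(w^*)\ge-2\gamma r+\mu r^2/2-Mr^3/6.$$

The bound follows from $r\le2C$.

**Part (3).** Integrating the Hessian along the segment gives

$$(\mu-Mr/2)r^2\le\langle\nabla F_r(\tilde w^*)-\nabla F_r(w^*),\tilde w^*-w^*\rangle\le2(G+\gamma)r.$$

The bound again follows from $r\le2C$.

**Sharpness.** Work on $\mathcal H=[-C,C]$.

For (1), let $f(w)=\psi_{2C}(w+C)$. Then $f'(w)=-\mu w(1-|w|/C)$, and $f''$ is Lipschitz with constant $2\mu/C<M$. Choose a smooth $p$ supported in $[-C/4,C/4]$ with $p'(0)<0$. Scale it so that $|p''|\le\mu/2$ and $f\pm p$ satisfy Assumption 2.1.

Let the retained losses be $f-p/n$ and the deleted loss be $f+p$, so that $F=f+p/n^2$. Both $F$ and $F_r$ are concave on $[-C/4,C/4]$. It follows that $F'<0$ on $[0,C)$ and $F_r'>0$ on $(-C,0]$. For any constant positive step, projected gradient descent from $0$ converges to $C$ on $F$ and to $-C$ on $F_r$. Also, $F'(C)=0$ and $F_r''(C)=\mu$.

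For (2) and (3), put $t=w+C$. Let the retained losses be $\mu t^2/2-M't^3/6$ and the deleted loss be $\mu t^2/2$.

For (2), take $M'\le M$ slightly above $3\mu/(2C)$, with $\frac{n-1}nM'<3\mu/(2C)$. Then $F$ is minimized at $t=0$, and $F_r$ is minimized at $t=2C$.

For (3), take $M'=\mu/C$. Then $t=0$ is stationary for $F$, and $t=2C$ is stationary for $F_r$. ∎
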